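# Exact Constrained Optimization from Unconstrained Inference in Sparse Graphical Models with Gaussian Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that, on sparse networks with Gaussian parameters, the constrained most probable explanation problem reduces to the unconstrained one. Suppose that an objective model and a fixed number of constraint models share the scopes of a bounded-degree network, and that their table entries are i.i.d. Gaussian vectors with a fixed nonsingular covariance. Then polynomially many unconstrained queries on the same network yield, with high probability, an exact optimum for every choice of thresholds at once. We assume nothing about treewidth or separators, and we allow hard constraints that leave linearly many local moves available. As an application, knapsack with a bounded-degree bipartite conflict graph, which is strongly NP-hard, is solved exactly in polynomial time with high probability when profits and weights are centered Gaussians. The exponents of our polynomials are large.

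## 1 Introduction

How much harder does a budget make inference? The most probable explanation (MPE) task asks for an assignment of maximum weight in a graphical model. In the constrained task (CMPE) of Rouhani, Rahman and Gogate [17], the assignment must also keep its weight in a second model below a threshold. In the worst case the difference is large: CMPE is strongly NP-hard on some networks where MPE is a minimum cut problem. The guarantees in [17] require a constant number of variables whose removal leaves components of constant size. Yet most instances in their experiments were solved almost optimally within seconds. Later work derives Lagrangian upper bounds from MPE problems [15, 19], but does not guarantee an optimal assignment.

We show that, for Gaussian parameters on any sparse network, a fixed number of budgets costs only a polynomial factor. Our algorithm calls an MPE solver polynomially many times and returns the entire Pareto set. This includes the assignments that are optimal for no Lagrange multiplier.

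The closest earlier results concern variables that interact only through the budgets. Random knapsack is solvable in expected polynomial time [2]. Branch-and-bound takes polynomial time on random 0/1 programs with a fixed number of constraints, for uniform data [6] and for Gaussian data [4]. Our theorem extends polynomial solvability for Gaussian data from independent variables to sparse interactions, with an MPE solver as the subroutine. For general feasible sets, smoothed analysis gives polynomial time provided that the constrained problem has a pseudo-polynomial algorithm [3, 16]. That requirement excludes strongly NP-hard problems unless P = NP, and our theorem does not have it.

The analyses in [4, 6] bound the integrality gap and then enumerate the solutions within it. In a network, a small change of multiplier may rearrange a large part of the optimal assignment, so we proceed differently. We prove that every Pareto optimum becomes almost optimal for some weighted sum of the models once each table entry is changed by $O(\log N/N)$, where $N$ is the number of entries. The main step is to add $O(\log N)$ imaginary constraints and compare volumes in the larger space. We then list all such assignments by a coarse-to-fine search.

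## 2 Preliminaries and Notation

A *network* consists of discrete variables, a list of scopes covering all the variables, and a nonempty set of feasible assignments. The feasible set may encode arbitrary hard constraints. A model gives each scope a table of log-potentials. If the tables have $N$ entries in total, a model is a vector $f\in\mathbb R^N$.

We identify a feasible assignment with the 0/1 vector marking the entry it selects in each table. Let $S\subseteq\{0,1\}^N$ be the set of these vectors, and let $|\cdot|$ be the Euclidean norm. All members of $S$ have the same norm, so for $x,y\in S$,

$$|x-y|^2=2\,x\cdot(x-y).\tag{1}$$

This quantity is the Hamming distance, so it satisfies the triangle inequality.

Given models $f_0,\dots,f_d$ with $d\ge1$ and thresholds $q_1,\dots,q_d$, CMPE is

$$\max_{x\in S} f_0\cdot x\quad\text{s.t.}\quad f_j\cdot x\le q_j,\quad j=1,\dots,d.\tag{2}$$

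An assignment is *Pareto optimal* if no other is at least as good in all $d+1$ criteria and better in one. Whenever (2) is feasible, one of its optima is Pareto optimal.

An *MPE call* takes $c\in\mathbb R^N$ and returns a maximizer $\mathrm{MPE}(c)$ of $c\cdot x$ over $S$. Real arithmetic and Gaussian sampling have unit cost.

### 2.1 Sparse Networks

**Definition 2.1.** A *switch* is a set $V$ of variables with two assignments $s^0,s^1$ to $V$, called its *states*, such that:

1. the states differ in exactly one variable, and every scope containing that variable lies in $V$;
2. overwriting $V$ by either state turns any feasible assignment into a feasible assignment.

A network is *$B$-sparse* if it has at least $N/B$ switches such that no scope meets two of them, and the tables meeting any one of them have at most $B$ entries in total.

Consider a network without hard constraints in which every variable has at least two values, and in which domain sizes, scope sizes and the number of scopes per variable are bounded. Any variable together with its neighbors forms a switch, and a greedy choice shows that the network is $B$-sparse for a constant $B$. Thus bounded-degree grids and expanders are sparse. The definition places no restriction on the network away from the switches.

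We fix the switches $V_1,V_2,\dots$, which are disjoint. An assignment is *aligned* at $i$ if it is in one of the two states on $V_i$. Moving from $s^0$ to $s^1$ adds a fixed vector $\delta_i$ to the assignment, where $2\le|\delta_i|^2\le B$. The $\delta_i$ have disjoint supports.

### 2.2 Gaussian Parameters

An instance is *Gaussian with covariance $\Sigma$* if the $N$ vectors $(f_0(i),\dots,f_d(i))$ are i.i.d. Gaussian with covariance $\Sigma$. We assume that $\Sigma$ is nonsingular. For example, the objective may be Gaussian and each constraint model a copy of it with independent Gaussian noise added.

The mean is irrelevant, because all members of $S$ have the same number of ones. An invertible linear change of the criteria therefore gives a $(d+1)\times N$ matrix $A$ with independent standard Gaussian entries. It maps the orthant of improving directions to a cone $K$. We write $z\succ z'$ if $z-z'$ is in the interior of $K$. If $Ay\succ Ax$, then $x$ is not Pareto optimal.

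Fix a unit vector $\omega$ and a number $\kappa>0$ such that $K$ contains the ball of radius $\kappa$ around $\omega$. Let $E$ be the set of unit vectors in the dual cone of $K$. Then $e\cdot\omega\ge\kappa$ for all $e\in E$. Fix an $N^{-2}$-net $\mathcal N\subseteq E$ of size $O(N^{2d})$, and put $a_i=A\delta_i$.

Constants depend only on $B,d,\Sigma$ and on any stated failure exponent $D$. We take $N$ sufficiently large, ignore ties of probability zero, and write $\gamma$ for standard Gaussian measure.

## 3 Main Result and Applications

**Theorem 1.** *Fix $B$, $d$ and a nonsingular $\Sigma$. There is a randomized algorithm that makes $N^{O(1)}$ MPE calls, uses $N^{O(1)}$ other operations, and has the following guarantee. On every $B$-sparse network, with probability at least $1-1/N$ over the Gaussian instance and the algorithm, it outputs all Pareto optimal assignments. It then solves (2) exactly for all thresholds simultaneously.*

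### 3.1 Knapsack with Combinatorial Constraints

**Corollary 2.** *Fix $d$ and a nonsingular $\Sigma$. Give each of $n$ items a profit and $d$ signed weights, drawn from $N(0,\Sigma)$ independently across items. In each case below, a polynomial-time algorithm finds, with probability at least $1-1/n$, a most profitable feasible set for every attainable vector of capacities.*

1. *The feasible sets are the independent sets of a bipartite graph of bounded degree.*
2. *Linear optimization over the feasible sets takes polynomial time, and a constant fraction of the items can be added to or removed from any feasible set.*

*Proof.* Let $w$ be the data of an item and $w'$ an independent copy. Give the item a unary table with entries $(w'-w)/2$ and $(w'+w)/2$. This is a Gaussian instance with $N=2n$, and it shifts each criterion by a known constant.

In case 1, a closed neighborhood is a switch whose states select either nothing or only the center. Linearly many closed neighborhoods are disjoint, and MPE is a minimum cut problem. In case 2, each unconstrained item is a switch. ∎

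Case 1 is NP-hard in the worst case, even with coefficients in $\{0,\pm1\}$. Take a cubic graph on $n$ vertices. Give each edge profit 1 and weight 0, give each vertex profit 0 and weight $-1$, and let each edge conflict with its endpoints. With capacity $-n/2$, the optimum is $(3n/2-b)/2$, where $b$ is the minimum bisection width. Computing $b$ is NP-hard [5]. So Theorem 1 has no worst-case analogue unless NP $\subseteq$ BPP.

### 3.2 The Nearest Assignment Problem

The nearest assignment problem has $f_1=f_0$, and Rouhani et al. [17] rank it among the hardest cases of CMPE. This case shows why $\Sigma$ must be nonsingular in Theorem 1. Every feasible assignment is then Pareto optimal, and a $B$-sparse network has at least $2^{N/B}$ of them.

## 4 Our Approach

For $L\in\mathbb R^N$, define

$$W_{M,\eta}(L)=\Big\{x\in S:\ L\cdot(y-x)\le \tfrac M2|y-x|^2+\eta\ \text{ for all }y\in S\Big\},\qquad W_M=W_{M,0}.$$

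By (1), $x\in W_M(L)$ exactly when $x$ is an MPE solution for $L+Mx$. The triangle inequality gives the following form of Ekeland's principle [8]:

$$\mathrm{MPE}(L+Mz)\in W_M(L)\qquad\text{for every }z\in S.\tag{3}$$

We will place every Pareto optimum in $W_{M,\eta'}(A^\top e)$ for some $e\in\mathcal N$, with $M=O(\log N/N)$ and $\eta'=O(\log^2N/N)$. We will then enumerate these sets.

### 4.1 Counting Almost Optimal Assignments

The first lemma is a counting version of the isolation lemma [13]; see also [3, 16]. A bound of this shape for independent variables appears in [4].

**Lemma 3.** *Let $c$ be standard Gaussian in $\mathbb R^N$, and let $F$ be a fixed real function on $\{0,1\}^N$. Let $S(c)\subseteq\{0,1\}^N$ be nonempty. Suppose that, for every set $I$ of coordinates, $S(c)$ takes at most $3^{|I|}$ values when only $c_I$ varies. Let $Y$ consist of the points of $S(c)$ within $t$ of the maximum of $F(y)+c\cdot y$ on $S(c)$. Then $\mathbb E|Y|\le\exp(5\sqrt{Nt})$.*

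*Proof.* A set $Y$ *shatters* $I$ if all $2^{|I|}$ patterns on $I$ occur in $Y$. Pajor's lemma [14] states that $Y$ shatters at least $|Y|$ sets.

Fix $I$ with $|I|=j$, the coordinates of $c$ outside $I$, and one value $S'$ of $S(c)$. For a pattern $\pi$, let $m(\pi)$ be the maximum of $F(y)+\sum_{i\notin I}c_iy_i$ over $y\in S'$ with $y_I=\pi$. If $Y$ shatters $I$, then $m(\pi)+c_I\cdot\pi$ varies by at most $t$ as $\pi$ varies. If this holds for both $c_I$ and $c_I'$, subtraction gives $\|c_I-c'_I\|_1\le2t$.

Such vectors therefore have volume at most $(4t)^j/j!$. The probability that $I$ is shattered is at most $3^j(2\pi)^{-j/2}(4t)^j/j!\le(5t)^j/j!$. Hence

$$\mathbb E|Y|\le\sum_j\frac{(5Nt)^j}{(j!)^2}\le e^{2\sqrt{5Nt}}.\qquad∎$$

The second lemma uses the change of measure associated with the Wills functional [18].

**Lemma 4.** *Let $L$ be standard Gaussian and $0\le M\le1/2$. For every measurable $\mathcal B\subseteq\mathbb R^N$,*

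$$\mathbb E\,\#\{x\in W_M(L):L+Mx\in\mathcal B\}\le e^{2MN}\gamma(\mathcal B)^{1/2}.$$

*Also, $\mathbb E|W_M(\sigma L)|\le e^{2MN}$ for every $\sigma\ge1$.*

*Proof.* Substitute $c=L+Mx$ in the term for $x$, and sum over $x$. The left side becomes

$$\mathbb E\big[\mathbf 1_{\mathcal B}(c)\exp\big(Mc\cdot x_c-M^2|x_c|^2/2\big)\big]\le\mathbb E\big[\mathbf 1_{\mathcal B}(c)e^{M\|c\|_1}\big],$$

where $c$ is standard Gaussian and $x_c=\mathrm{MPE}(c)$. Apply Cauchy–Schwarz and the bound $\mathbb Ee^{s|c_1|}\le e^{2s}$ for $0\le s\le1$. The last assertion follows from $W_M(\sigma L)=W_{M/\sigma}(L)$. ∎

### 4.2 A Knapsack Inside the Network

Rouhani et al. obtain a knapsack problem by conditioning on a separator. With Gaussian parameters, Pareto optimality does part of this conditioning for us.

**Definition 4.1.** Switch $i$ is *$(c,\lambda)$-locked* if, for every $y\in S$ not aligned at $i$, overwriting $V_i$ by $s^0$ increases $c\cdot y$ by at least $\lambda$. Let $P_0$ be the set of switches that are $(A^\top e,1)$-locked for every $e\in E$.

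Being locked depends only on the tables meeting $V_i$. For $i\in P_0$, the overwrite changes $Ay$ by a vector in the interior of $K$. Hence every Pareto optimum is aligned on $P_0$. Put $r=1/(4B)$.

**Lemma 5.** *For every switch $i$ and every measurable subset $X$ of the ball of radius $2r$ around the origin, $\Pr[i\in P_0,\ a_i\in X]=\Omega(\operatorname{vol}X)$.*

*Proof.* For the columns of $A$ in the tables meeting $V_i$, consider the following template. A column is $0$ if its entry is consistent with one of the two states, and is $-3\omega/\kappa$ otherwise.

An unaligned assignment selects at least one column of the second kind, and after the overwrite it selects none. So $i\in P_0$ whenever every column is within $1/B$ of the template.

All columns in the support of $\delta_i$ have template $0$. Single out one of them. With constant probability, all the other columns are within $1/(2B^2)$ of the template. Given their values, $|a_i|\le2r$ forces the remaining column to have norm at most $1/B$, and the conditional density of $a_i$ on this ball is bounded below. ∎

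A *switch sum* is a vector $\sum_{i\in U}a_i$ with $U\subseteq P_0$. For a direction $e$, let $o_e$ be the switch sum of those $i\in P_0$ with $e\cdot a_i>0$. Let $z_\perp$ denote the projection of $z$ onto $e^\perp$.

The next lemma says that switch sums can compensate for a displacement at quadratic cost. It follows the rounding strategy of [4, 7], with a subset-sum argument in the style of [1, 11].

**Lemma 6.** *There are constants $\alpha>0$ and $C_1$ such that the following holds with probability $1-O(N^{-2})$. If $e\in\mathcal N$, $|z|\le\alpha N$, and*

$$e\cdot z\ge C_1\big(|z_\perp|^2+\log^2N\big)/N,$$

*then some switch sum $p$ satisfies $p\succ o_e-z$.*

*Proof.* Fix $e$, and consider the cylinder $\{\zeta-t\omega:\zeta\in e^\perp,\ |\zeta|\le r,\ 0\le t\le r\}$. Lemma 5 lets us use extra coins to mark each switch independently with a constant probability, so that marked switches lie in $P_0$ and their vectors $a_i$ are independent and uniform in this cylinder.

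Order the marked switches by their coordinate $t$. Their coordinates $\zeta_1,\zeta_2,\dots$ are then i.i.d. uniform in the ball of radius $r$ in $e^\perp$. Below, "with high probability" means with failure probability $O(N^{-4d-2})$. By Chernoff bounds, with high probability there are $\Omega(N)$ marked switches, and for every $j$ the $j$-th has $t=O((j+\log N)/N)$.

Fix $\tau\in e^\perp$, with $|\tau|$ at most a small constant times $N$. We claim that, with high probability, a subset of the first $O(|\tau|+\log N)$ vectors $\zeta_j$ sums to within $1/N$ of $\tau$. The proof has three stages.

*Growth.* Let $X_0$ be the ball of radius $1/N$, and let $X_j=X_{j-1}\cup(X_{j-1}+\zeta_j)$. Call $X$ *thick* if $\Pr_\zeta[v-\zeta\in X]\ge1/4$ for some $v$. If $X$ is not thick, the expected volume of $X\cap(X+\zeta)$ is at most a quarter of the volume of $X$. The next step then multiplies the volume by at least $3/2$ with probability at least $1/2$.

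Since $\operatorname{vol}X_j=O((j+1)^d)$, the set $X_J$ is thick with high probability for some fixed $J=O(\log N)$. It then has volume $\Omega(1)$ inside a ball of radius $r/2$, whose center $v_0$ has norm $O(\log N)$.

*Approach.* Scan further vectors, adding one whenever it brings the running sum closer to $\tau-v_0$. While the distance exceeds $r/2$, a fresh vector reduces it by at least $r/8$ with constant probability. After $O(|\tau|+\log N)$ vectors, the running sum $v_1$ is within $r/2$ of $\tau-v_0$ with high probability.

*Completion.* Each further vector $\zeta$ satisfies $\tau-v_1-\zeta\in X_J$ with constant probability. With high probability, one of the next $O(\log N)$ does. This proves the claim.

Take a union bound over $e\in\mathcal N$ and a $1/N$-net of targets $\tau$. Marked switches have $e\cdot a_i<0$, so they are absent from $o_e$. For every $e$ and $\tau$ as above, we obtain a switch sum $p$ with

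$$|p-(o_e+\tau-t\omega)|\le2/N,\qquad 0\le t=O\big((|\tau|^2+\log^2N)/N\big).$$

Finally, write $-z=\tau-\lambda\omega$ with $\tau\in e^\perp$. Then $e\cdot z\le\lambda\le\alpha N/\kappa$ and $|\tau|\le|z_\perp|+\lambda$. For small $\alpha$ and large $C_1$, this gives $t\le\lambda/2$. Thus $p-(o_e-z)$ is within $2/N$ of $(\lambda-t)\omega$, where $\lambda-t>2/(\kappa N)$. It therefore lies in the interior of $K$. ∎

### 4.3 The Shape of the Pareto Front

We first locate the front roughly, using Milman's concentration argument [12]. This step does not need sparsity.

**Lemma 7.** *There is a number $\rho\in[0,N]$ such that the following holds with probability $1-O(N^{-2})$. All columns of $A$ have norm at most $\log N$. All $y\in S$ satisfy $|Ay|\le\rho+N^{0.6}$. Every Pareto optimum $x$ satisfies $|Ax-\rho u|=O(N^{0.8})$ for some unit vector $u$.*

*Proof.* The column bound is a Gaussian tail bound. The function $h(c)=\max_{y\in S}c\cdot y$ is $\sqrt N$-Lipschitz. Let $\rho$ be its Gaussian mean. Gaussian concentration and a $1/N$-net of the sphere give $|h(A^\top u)-\rho|\le N^{0.6}$ for all unit vectors $u$. This bounds every $|Ay|$. Expanding the square shows that $y_u=\mathrm{MPE}(A^\top u)$ satisfies $|Ay_u-\rho u|\le3N^{0.8}$.

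If $|Ax|\ge\rho$, the last assertion is immediate. Otherwise write $Ax+\lambda\omega=\rho u$ with $\lambda>0$. If $\kappa\lambda>3N^{0.8}$, then $Ay_u\succ Ax$, a contradiction. ∎

For $e\in E$, put $L=A^\top e$. Let $T$ be the $d\times N$ matrix representing $y\mapsto(Ay)_\perp$ in an orthonormal basis of $e^\perp$. For fixed $e$, $L$ and $T$ are independent standard Gaussians.

**Proposition 8.** *There are $R=\Theta(N)$ and $\eta=\Theta(\log^2N/N)$ such that, with probability $1-O(N^{-2})$, every Pareto optimum $x$ is a **candidate** for some $e\in\mathcal N$. This means that $x$ is aligned on $P_0$ and that:*

1. *the sum of $|L\cdot\delta_i|$, over those $i\in P_0$ where $x$ is in the worse state for $L$, is at most $\eta$;*
2. *$L\cdot(y-x)\le|T(y-x)|^2/R+\eta$ for every $y\in S$ that agrees with $x$ on the switches of $P_0$;*
3. *$|Tx|=O(N/\log N)$.*

*Proof.* Assume the conclusions of Lemmas 6 and 7, together with two further events.

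- For each $e\in\mathcal N$, only $O(1)$ switches have $|e\cdot a_i|\le N^{-3/2}$. For a given $e$, the probability that $j$ switches do is at most $N^{-j/2}$.
- Every ball of radius $r/(4\log N)$ centered at distance $r$ from the origin contains $a_i$ for at least $N^{0.9}$ switches $i\in P_0$. This follows from Lemma 5, a Chernoff bound and a net of centers.

Both events hold with the required probability.

*Choice of $e$.* Let $p$ be the switch sum given by the switches of $P_0$ on which $x$ has state $s^1$. No switch sum $p'$ has $p'\succ p$. Let $\mathcal H$ be the convex hull of the switch sums, and take the largest $\lambda\ge0$ with $p+\lambda\omega\in\mathcal H-K$. A supporting hyperplane at this point has a normal $e'\in E$. Consequently there is a point $b\in\mathcal H$ maximizing $e'$ with

$$b-p-\lambda\omega\in K,\qquad e'\cdot(b-p)\le\lambda.$$

Choose $e\in\mathcal N$ within $N^{-2}$ of $e'$. The coefficients of $b$ and $o_e$ can differ only at switches with $|e\cdot a_i|\le N^{-2}|a_i|\le N^{-3/2}$. Therefore $|o_e-b|=O(\log N)$ and $0\le e\cdot(o_e-b)=O(N^{-3/2})$. Lemma 6 now gives a constant $C_2$ such that

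$$|z|\le\frac{\alpha N}2,\quad e\cdot z\ge\frac{C_2(|z_\perp|^2+\log^2N)}N\quad\Longrightarrow\quad\text{some switch sum is }\succ b-z.\tag{4}$$

*Property 1.* Apply (4) to $z=\lambda_0\omega$, where $\lambda_0=2C_2\log^2N/(\kappa N)$. If $\lambda\ge\lambda_0$, the resulting switch sum is $\succ p$, which is impossible. Hence $\lambda<\lambda_0$. Since $|b-p|\le N\log N$, we get $e\cdot(o_e-p)=O(\log^2N/N)$. This is property 1 for a suitable $\eta\ge C_2\log^2N/N$.

*Property 3.* Take $u$ from Lemma 7, so that $u\cdot A(y-x)=O(N^{0.8})$ for all $y\in S$. Suppose that $|u-e|>1/\log N$. Consider the ball of radius $r/(4\log N)$ centered at $r(u-e)/|u-e|$. Every $a_i$ in it has

$$u\cdot a_i\ge\frac r{4\log N},\qquad e\cdot a_i\le-\frac r{4\log N}.$$

On each of these $N^{0.9}$ or more switches, $x$ loses at least $r/(4\log N)$ in direction $u$ or in direction $e$. But its total losses in these directions are $O(N^{0.8})$ and at most $\eta$, respectively. Thus $|u-e|\le1/\log N$. This gives property 3, and also

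$$L\cdot(y-x)=O(N/\log N)\qquad\text{for all }y\in S.\tag{5}$$

*Property 2.* Set $R=N/C_2$. Suppose that $y$ violates property 2, and put $z=A(y-x)$. By (5), $|z|=o(N)$, so (4) gives a switch sum $p'\succ b-z$. Set the switches of $y$ according to $p'$. The resulting assignment has image

$$Ax+z-p+p'\succ Ax+(b-p).$$

Since $b-p\in K$, this contradicts Pareto optimality. ∎

### 4.4 Lifting to More Constraints

Property 2 compares gains with distances in the space of criteria. We need to compare them with Hamming distances. A fixed vector $v$ typically has $|Tv|^2=O(\log N)|v|^2$, but our assignments depend on $T$, and there are too many for a union bound.

We therefore add $k-d$ imaginary rows to $T$, with $k=O(\log N)$. A volume argument shows that polynomially many points satisfy a version of property 2 in the enlarged space. Rotational symmetry then shows that they are very unlikely to satisfy it because of the first $d$ rows alone.

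**Proposition 9.** *For every fixed $D$, there are $M=O(\log N/N)$ and $\eta'=O(\log^2N/N)$ with the following property. For each fixed $e\in E$, with probability at least $1-N^{-D}$, every candidate for $e$ belongs to $W_{M,\eta'}(L)$.*

*Proof.* We introduce auxiliary randomness and then argue in three steps.

**The lift.** Put $\xi_0=1/\log N$. Independently of $A$ and of each other, draw:

- $\xi$ uniformly from the ball of radius $\xi_0$ in $\mathbb R^{k+1}$;
- a standard Gaussian vector $g'\in\mathbb R^N$;
- a standard Gaussian $(k-d)\times N$ matrix $G'$.

Let $G$ be $T$ stacked on $G'$. With $t=|\xi|$, define

$$L_0=\frac{L-tg'}{\sqrt{1+t^2}},\qquad g=\frac{tL+g'}{\sqrt{1+t^2}},\qquad G_0=\frac{\xi}{t}\,g^\top+O_\xi G,$$

where the $k$ columns of $O_\xi$ form an orthonormal basis of $\xi^\perp$. Given $\xi$, the objects $L_0,g,G$ are independent standard Gaussians. Hence $(L_0,G_0)$ is standard Gaussian and independent of $\xi$. Moreover,

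$$L_0+G_0^\top\xi=\sqrt{1+t^2}\,L,\qquad |G_0v|^2=(g\cdot v)^2+|Gv|^2.\tag{6}$$

Let $P$ be the set of $(L_0,1/2)$-locked switches. For $y\in S$, obtain $y^\circ$ by overwriting each switch of $P$ with its better state for $L_0$. Put $S_P=\{y^\circ:y\in S\}$.

The set $S_P$ depends only on $L_0$, and it satisfies the hypothesis of Lemma 3. Indeed, each coordinate affects at most one switch, and a switch is either unlocked or locked with one of two better states.

Call $z\in S_P$ *$T$-exposed* if

$$L\cdot(y-z)\le|T(y-z)|^2/R+\eta\qquad\text{for all }y\in S_P,$$

and define *$G$-exposed* in the same way. Let $\beta=C_3N\xi_0$, where the constant $C_3$ comes from Step 3 and does not depend on $k$. Put

$$\Lambda=1+\frac{12\beta}{R\xi_0}=O(1),\qquad w=8\Lambda\sqrt k.$$

**Step 1: counting in the lift.** Call $z\in S_P$ *counted* if it is $G$-exposed, $|Gz|\le2\beta$ and $|g\cdot z|\le\beta$. Then $|G_0z|\le3\beta$.

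For $\nu\in\mathbb R^{k+1}$, let $Y_\nu$ be the set of points of $S_P$ within $2\eta$ of the maximum on $S_P$ of

$$\Phi_\nu(y)=L_0\cdot y-\frac2R|G_0y-\nu|^2.$$

If $z$ is counted and $\nu=G_0z+R\xi/4$, then (6) gives, for all $y\in S_P$,

$$\Phi_\nu(y)-\Phi_\nu(z)=\sqrt{1+t^2}\,L\cdot(y-z)-\frac2R|G_0(y-z)|^2\le2\eta.$$

Thus $z\in Y_\nu$. Given $L_0$, $G_0$ and $z$, this point $\nu$ is uniform in a ball of radius $R\xi_0/4$. When $z$ is counted, it also lies in the ball of radius $3\beta+R\xi_0/4$ around the origin.

Sum over $z$ and integrate over the latter ball. Applying Lemma 3 conditionally on $G_0$, we obtain

$$\mathbb E\,\#\{\text{counted points}\}\le\Lambda^{k+1}\sup_\nu\mathbb E|Y_\nu|\le\Lambda^{k+1}e^{5\sqrt{2N\eta}}=\Lambda^{k+1}N^{O(1)}.\tag{7}$$

**Step 2: rotating the constraints.** Call $z\in S_P$ *deep* if some $y\in S_P$ satisfies

$$L\cdot(y-z)>\frac{w^2}R|y-z|^2+\eta.$$

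Put $v_z=y-z$ for the lexicographically first such $y$. Call $z$ *bad* if it is deep, $T$-exposed, and satisfies $|Tz|\le\beta$ and $|g\cdot z|\le\beta$. A bad point has $|Tv_z|>w|v_z|$.

Condition on $\xi,L_0,g$. This fixes $L$, $S_P$, the deep points and their vectors $v_z$, while $G$ remains standard Gaussian. Fix a deep point $z$. Given any $T$ that makes $z$ bad, Markov's inequality shows that, with probability at least $1/2$,

$$|G'v_z|^2\le4k|v_z|^2,\qquad |G'z|^2\le4kN\le\beta^2.$$

In that case $z$ is counted. Furthermore, the last $k-d$ coordinates of $\theta=Gv_z/|Gv_z|$ have norm at most $2\sqrt k/w=1/(4\Lambda)$.

The event that $z$ is counted is invariant under left multiplication of $G$ by an orthogonal matrix. Conditionally on this event, $\theta$ is therefore uniform on the unit sphere.

The unit vectors whose last $k-d$ coordinates have norm at most $\sigma$ form a fraction at most $2^{k/2}\sigma^{k-d}$ of the sphere. To see this, note that the sector they span in the unit ball $\mathbb B^k$ lies in $\mathbb B^d\times\sigma\mathbb B^{k-d}$, and that $\mathbb B^d\times\mathbb B^{k-d}\subseteq\sqrt2\,\mathbb B^k$. It follows that

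$$\Pr[z\text{ is bad}]\le2\cdot2^{k/2}(4\Lambda)^{d-k}\Pr[z\text{ is counted}].$$

Summing over $z$, removing the conditioning and using (7) gives

$$\mathbb E\,\#\{\text{bad points}\}\le2^{-k}N^{O(1)}.$$

The exponent on the right does not depend on $k$. Choose $k=O(\log N)$ so that this expectation is at most $N^{-D-1}$. Then $w^2=O(\log N)$.

**Step 3: a counterexample yields a bad point.** Write $\ell(U)=\sum_{i\in U}|L\cdot\delta_i|$. Call $A$ *regular* if its columns have norm at most $\log N$, if $|L|\le2\sqrt N$, and if every set $U$ of switches satisfies

$$\sum_{i\in U}|T\delta_i|^2\le O(\log N)+\frac{R}{2\log N}\,\ell(U).\tag{8}$$

The matrix is regular except with probability $O(N^{-D-1})$. To verify (8), put $\lambda=R/(8B\log N)$. We have $\mathbb Ee^{|T\delta_i|^2/(4B)}\le2^{d/2}$ and $\mathbb Ee^{-\lambda|L\cdot\delta_i|}\le1/\lambda$. By independence,

$$\mathbb E\sum_U\exp\Big(\frac1{4B}\sum_{i\in U}|T\delta_i|^2-\lambda\ell(U)\Big)\le(1+2^{d/2}/\lambda)^N=N^{O(1)},$$

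and Markov's inequality gives (8).

Next let $I=\{i:|L\cdot\delta_i|\le\xi_0(1+|g'\cdot\delta_i|)\}$. Except with probability $O(N^{-D-1})$,

$$\sum_{i\in I}\big(|g'\cdot\delta_i|+|T\delta_i|\big)=O(N\xi_0).\tag{9}$$

Indeed, the contributions of the switches are independent and uniformly sub-Gaussian, and each has mean $O(\xi_0)$.

Set $M/2=w^2/R+C_4\eta/\log N$ and $\eta'=(C_4+1)\eta$, where $C_4$ is the constant in (11) below. Suppose that $A$ is regular and has a candidate outside $W_{M,\eta'}(L)$. Choose one, $x$, as a function of $A$ alone. Given $A$, with probability at least $1/2$,

$$\|L-L_0\|_\infty\le\frac1{4B},\qquad |g'\cdot x|\le N^{0.6}.\tag{10}$$

We show that (9) and (10) make $x^\circ$ bad. This will bound the failure probability by $O(N^{-D-1})$ and finish the proof.

*The states of $x$.* By (10), $P_0\subseteq P$, and every switch in $P$ is $(L,1/4)$-locked. The assignment $x$ is aligned on $P$. Otherwise, overwriting one switch of $P\setminus P_0$ would gain at least $1/4$, whereas property 2 bounds the gain by $B^2\log^2N/R+\eta$.

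Let $U$ be the set of switches of $P$ where $x$ is in the worse state for $L$. Take $U'\subseteq U\setminus P_0$ with $|U'|\le\log N$, and flip these switches. Property 2, Cauchy–Schwarz and (8) give

$$\ell(U')\le\frac{|U'|}R\sum_{i\in U'}|T\delta_i|^2+\eta\le\frac{\ell(U')}2+O(\eta).$$

Splitting larger sets into pieces and using property 1, we obtain

$$\ell(U')\le C_4\eta\,(1+|U'|/\log N)\qquad\text{for all }U'\subseteq U.\tag{11}$$

*The norm bounds.* Suppose that $x$ and $x^\circ$ differ at switch $i$. Either $i\in U$, so that $|L\cdot\delta_i|=O(\eta)$, or $L\cdot\delta_i$ and $L_0\cdot\delta_i$ have opposite signs. In both cases $i\in I$. Property 3 and (9) give $|Tx^\circ|=O(N\xi_0)$. By (9) and (10),

$$|g\cdot x^\circ|\le\xi_0|L\cdot x^\circ|+|g'\cdot x^\circ|=O(N\xi_0).$$

These two bounds fix $C_3$.

*Exposure.* For $y\in S$, let $y'$ be $y$ with each switch of $P$ overwritten by its state in $x$. Then $y'-x=y^\circ-x^\circ$. Property 2 applied to $y'$ shows that $x^\circ$ is $T$-exposed.

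*Depth.* Choose $y$ with $L\cdot(y-x)>\frac M2|y-x|^2+\eta'$. Let $U'$ be the set of switches of $U$ on which $y$ differs from $x$. We pass from $y$ to $y'$ by first overwriting the unaligned switches of $P$, which increases the weight under $L$, and then flipping states. Hence $L\cdot y'\ge L\cdot y-\ell(U')$.

We also have $|U'|\le|y-x|^2$ and $|y'-x|\le|y-x|$. By (11) and the choice of $M$ and $\eta'$,

$$L\cdot(y^\circ-x^\circ)>\frac{w^2}R|y^\circ-x^\circ|^2+\eta.$$

Thus $x^\circ$ is deep, and so it is bad. ∎

### 4.5 A Coarse-to-Fine Algorithm

It remains to enumerate $W_{M,\eta'}(L)$. Algorithm 1 biases the model toward each current assignment and adds noise that decreases geometrically, an idea in the spirit of stochastic localization [9]. It finishes with Lawler's procedure [10], which lists the $Q'$ best solutions using $O(NQ')$ optimizations with some coordinates fixed. We fix coordinates in an MPE call by giving them large weights.

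Take $M$ and $\eta'$ from Proposition 9 with $D=2d+2$. Put

$$\mu=2M,\qquad s^2=C\log N,\qquad Q=\lceil8Ne^{36s^2}\rceil,\qquad Q'=\lceil N^{C'}\rceil,$$

where first $C$ and then $C'$ are sufficiently large constants. Let $r_j=2^{-j}\sqrt N$ and $\varepsilon_j=\mu r_j/s$. Let $J$ be the first index with $r_J<1$.

---

**Algorithm 1** PARETO-FROM-MPE

**Input:** The matrix $A$ and an MPE solver for the network
**Output:** The Pareto optimal assignments

1. **for** each $e\in\mathcal N$ **do**
2. &emsp; $L=A^\top e$ and $\mathcal Z_0=\{\mathrm{MPE}(L)\}$
3. &emsp; **for** $j=1$ to $J$ **do**
4. &emsp;&emsp; Draw independent standard Gaussian vectors $Z_{j,1},\dots,Z_{j,Q}$
5. &emsp;&emsp; $\mathcal Z_j=\{\mathrm{MPE}(L+3\mu z+\varepsilon_jZ_{j,i}):z\in\mathcal Z_{j-1},\ i\le Q\}$
6. &emsp;&emsp; **if** $|\mathcal Z_j|>Q'$ **then** go to the next $e$
7. &emsp; For each $z\in\mathcal Z_J$, record the $Q'$ best assignments for $L+\mu z$
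8. **return** the recorded assignments that no other recorded assignment dominates

---

**Proposition 10.** *For each $e\in\mathcal N$, the algorithm records all of $W_{M,\eta'}(L)$ except with probability $O(N^{-D})$.*

*Proof.* **The lists stay short.** By (3), $\mathcal Z_j\subseteq\bigcup_iW_{3\mu}(L+\varepsilon_jZ_{j,i})$. Lemma 4 gives $\mathbb E|\mathcal Z_j|\le Qe^{6\mu N}$. For large $C'$, line 6 is triggered with probability at most $N^{-D}$. We may therefore analyze the algorithm without it.

**A biased optimum resists noise.** Fix $c$, let $x=\mathrm{MPE}(c)$, and write $\varepsilon=\varepsilon_j$. For a standard Gaussian $Z$, define

$$\Gamma=\max_{y\in S}\Big[(c+\varepsilon Z)\cdot(y-x)-\frac\mu2|y-x|^2\Big].$$

The maximum is attained at $y^*=\mathrm{MPE}(c+\mu x+\varepsilon Z)$. For each $y\in S$, shifting $Z$ by $\mu(y-x)/\varepsilon$ gives

$$\Pr_Z[y\in W_\mu(c+\varepsilon Z)]=\mathbb E_Z\Big[\mathbf 1_{\{y^*=y\}}\exp\Big(\frac\mu{\varepsilon^2}\Big(\varepsilon Z\cdot(y-x)-\frac\mu2|y-x|^2\Big)\Big)\Big].$$

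Since $c\cdot(y-x)\le0$, the exponent is at least $\mu\Gamma/\varepsilon^2$ when $y^*=y$. Sum over $y$ and average over a standard Gaussian $c$. Lemma 4 yields $\mathbb Ee^{\mu\Gamma/\varepsilon^2}\le e^{2\mu N}$.

Let $y_j=\mathrm{MPE}(c+2\mu x+\varepsilon_jZ)$. Comparing it with $x$ gives $(c+\varepsilon Z)\cdot(y_j-x)\ge\mu|y_j-x|^2$. Hence $\Gamma\ge\frac\mu2|y_j-x|^2$, and

$$\Pr_{c,Z}\big[|y_j-x|>r_j\big]\le e^{2\mu N-s^2/2}.$$

Let $\mathcal B$ consist of those $c$ for which $\Pr_Z[|y_j-x|>r_j]>1/2$ for some $j$. Then $\gamma(\mathcal B)\le2Je^{2\mu N-s^2/2}$. For large $C$, Lemma 4 shows that, except with probability $N^{-D}$, no $x\in W_\mu(L)$ has $L+\mu x\in\mathcal B$. Fix such an $L$.

**The search finds $W_\mu(L)$.** Let $x\in W_\mu(L)$ and $c=L+\mu x$. The list $\mathcal Z_0$ has a point within $r_0$ of $x$. Suppose that $z\in\mathcal Z_{j-1}$ is within $r_{j-1}$ of $x$. A query made from $z$ has the form

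$$L+3\mu z+\varepsilon_jZ=c+2\mu x+\varepsilon_j(Z-v),\qquad v=\frac{3\mu(x-z)}{\varepsilon_j},\quad|v|\le6s.$$

Cauchy–Schwarz gives $\gamma(X+v)\ge\gamma(X)^2e^{-|v|^2}$ for every measurable $X$. So this query returns a point within $r_j$ of $x$ with probability at least $e^{-36s^2}/4$.

All $Q$ trials fail with probability at most $e^{-2N}$. Take a union bound over $j$ and the at most $2^N$ choices of $x$. Since $r_J<1$, we get $W_\mu(L)\subseteq\mathcal Z_J$ except with exponentially small probability.

**Line 7 absorbs the slack.** Let $x\in W_{M,\eta'}(L)$ and $z=\mathrm{MPE}(L+\mu x)$. By (3), $z\in W_\mu(L)$. Also,

$$M|z-x|^2\le L\cdot(z-x)\le\tfrac M2|z-x|^2+\eta'.$$

Both $M|z-x|^2$ and $L\cdot(z-x)$ are therefore at most $2\eta'$. By (1), $x$ is within $4\eta'$ of the optimum $z$ for $L+\mu z$.

Let $\mathcal B'$ consist of those $c$ with more than $Q'$ assignments within $4\eta'$ of the optimum. Lemma 3 gives $\gamma(\mathcal B')\le e^{10\sqrt{N\eta'}}/Q'$. For large $C'$, Lemma 4 shows that, except with probability $N^{-D}$, no $z\in W_\mu(L)$ has $L+\mu z\in\mathcal B'$. Line 7 then records $x$. ∎

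### 4.6 Correctness and Computational Complexity of PARETO-FROM-MPE

*Proof of Theorem 1.* By Proposition 8, every Pareto optimum is a candidate for some $e\in\mathcal N$. By Proposition 9 it belongs to $W_{M,\eta'}(A^\top e)$, and by Proposition 10 it is recorded. The total failure probability is

$$O(N^{-2})+|\mathcal N|\cdot O(N^{-2d-2})\le1/N.$$

Every other assignment is dominated by a Pareto optimum, so line 8 returns exactly the Pareto set. A scan of this set solves (2) for any thresholds.

The algorithm makes $O\big(|\mathcal N|(JQQ'+NQ'^2)\big)=N^{O(1)}$ MPE calls, and its other work is polynomial. For the bounded values of $N$ excluded above, Lawler's procedure lists all of $S$. ∎

## 5 Conclusion and Future Work

On sparse networks with Gaussian parameters and a fixed nonsingular covariance, an MPE solver suffices to handle a fixed number of constraints exactly, with polynomial overhead and high probability. The switches are used only in the analysis, and the algorithm never has to find them or any separator.

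The result is a complexity statement. Its exponent grows rapidly with $B$, and the benchmarks in [17] are not Gaussian, so it does not directly predict running times on them.

Three questions remain open. The first is whether other entry distributions can replace the Gaussian, whose rotational symmetry we use essentially. The second is how close to singular the covariance may be as $N$ grows. The third is whether sparsity can be dropped. Without sparsity, Lemmas 3 and 7 and Lawler's procedure, applied over a net of the sphere, give $\exp(O(N^{0.9}))$ MPE calls; we do not know whether polynomially many suffice.
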